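\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\Hs}{H_\star}

\title{Medoid Identification Beyond Pairwise Correlation\\via Landmark Sequential Halving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brute force finds the medoid of $n$ points with $n^2$ distance computations. Baharav and Tse showed that far fewer suffice when the distances from each point are correlated with those from the medoid. They asked whether correlation beyond pairs can be exploited, and whether any lower bound better than $\Omega(n)$ holds. We answer both questions. Our algorithm learns the structure that the rows of the distance matrix share, so that the pairwise variances in earlier bounds are replaced by the eigenvalues of a covariance matrix, each capped at $n$, plus a first-order term. It needs no assumption on the distance function. On an explicit $\ell_1$ dataset it succeeds with $O(n^{3/2}\log^2 n)$ distance computations, while Correlated Sequential Halving fails with constant probability at every budget up to $n^2$. We also prove lower bounds for algorithms that may query any distances they like. They show that our budget is minimax optimal for the new hardness measure, up to a constant factor.
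\end{abstract}

\section{Introduction}

The medoid summarizes a dataset by one of its own members, and computing it is a basic step in $k$-medoid clustering. When the points are high dimensional or otherwise costly to compare, the resource to economize is the number of distances evaluated.

Formally, we are given points $x_1,\dots,x_n$ and query access to a nonnegative function $d$, which need not be a metric. Let $a_i\in\R^n$ be the $i$-th row of the distance matrix, $a_i(j)=d(x_i,x_j)$. The medoid, assumed unique, minimizes
\[
\theta_i=\frac1n\sum_{j=1}^n a_i(j).
\]
For the analysis we number the points so that $\theta_1<\theta_2\le\dots\le\theta_n$, and set $\Delta_i=\theta_i-\theta_1$. Throughout, $J$ is uniform on $[n]$, $\log$ has base 2, and $a\wedge b=\min(a,b)$. For numbers $y_2,\dots,y_n$, we write $y_{(2)}\ge\dots\ge y_{(n)}$ for their decreasing rearrangement.

Since $\E\,a_i(J)=\theta_i$, each point can be treated as an arm of a bandit \cite{meddit}, with hardness $H_2=\max_{i\ge2} i/\Delta_i^2$. Baharav and Tse \cite{BT} improved on this by evaluating all arms at the same reference points. Let $\rho_i\sigma$ be the sub-Gaussian constant of $a_i(J)-a_1(J)$, and let $\kappa_i=\rho_i\sigma/\Delta_i$. Their main theorem says that Correlated Sequential Halving (corrSH) with budget $T\ge n\log n$ fails with probability at most
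\begin{equation}\label{eq:BT}
3\log n\cdot e^{-E},\qquad E=\frac{T}{16\log n\cdot\max_{i\ge T/(n\log n)}\, i\kappa_{(i)}^2}.
\end{equation}
In particular, a budget of order $\ell\sigma^2\tilde H_2\log n$ gives error exponent $\ell$, where $\sigma^2\tilde H_2=\max_{i\ge2} i\kappa_{(i)}^2$. They left open how to analyze correlation among more than two arms, and how to prove lower bounds when an algorithm chooses its own reference points.

\subsection{Contribution}

We give an algorithm, Landmark Sequential Halving, that attains exponent $\ell$ with budget $O(\Hs(\ell)\log n)$ for a new hardness measure $\Hs(\ell)$ (Theorem \ref{thm:main}). The measure has the following properties.
\begin{itemize}
\item It recovers the pairwise bound: $\Hs(\ell)\le 2\ell(n+\sigma^2\tilde H_2)$ on every dataset, even with variances in place of sub-Gaussian constants.
\item It is controlled by the spectrum of the covariance matrix of all the arms. For $\ell_1$, $\ell_2$ and cosine distance, in any dimension and with diameter $D$, we have $\Hs(\ell)\le5\ell\sqrt{n\cdot D^2H_2}$. The corresponding pairwise bound is $\ell D^2H_2$ (Proposition \ref{prop:bounds}).
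\item The gain over corrSH can be a factor $\sqrt n/\log^2 n$. This holds for the algorithm corrSH itself, as well as for its guarantee (Proposition \ref{prop:sep}).
\item The optimal budget over datasets with $\Hs(\ell)\le H$ is $\Theta(H\log(2n^2/H))$, and our algorithm attains it (Corollary \ref{cor:minimax}).
\end{itemize}
Our algorithm takes $\ell$ as an input. Section \ref{sec:budget} gives a version that needs only $T$ and is never less reliable than corrSH with budget $T/4$.

\subsection{Theoretical Basis}

Define the normalized differences
\[
g_i=\frac{a_i-a_1}{\Delta_i},\qquad v_i=\Var\big(g_i(J)\big)\le\kappa_i^2\qquad(i\ge2).
\]
Each $g_i$ has mean 1. Separating arm $i$ from the medoid takes about $v_i$ samples, or $n$ if we read the whole row. Suppose, however, that the $g_i$ lie near a common subspace $V$. We can learn a substitute for $V$ by reading about $\dim V$ random rows in full. We call these rows \emph{landmarks}. The mean of any combination of landmarks is known exactly, so it can serve as a control variate, and only the residual has to be sampled. A direction shared by many arms then costs $n$ in total. This suggests replacing $\sum_i(n\wedge v_i)$ by $\sum_k(n\wedge\lambda_k)$, where the $\lambda_k$ are the eigenvalues of the covariance matrix of $(g_i(J))_{i\ge2}$.

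The obstacle is that random landmarks explain \emph{most} rows, and the one row we must not lose may be an exception. We therefore do not try to estimate $\theta_1$ accurately. We construct a score that is accurate for well-explained rows, and that is unlikely to be much \emph{larger} than the true mean however poor the control variate is. This costs a term $\eta_i$ per arm, which is of order $1/\Delta_i$ for bounded distances. Theorem \ref{thm:lower} shows that this cost is unavoidable even for matrices of rank two.

\subsection{Related Works}

Sampling algorithms for approximate medoids go back to Indyk \cite{indyk}. Exact algorithms include TRIMED \cite{trimed}, designed for low dimension, and Med-dit \cite{meddit}. We build on corrSH \cite{BT}, which adapts Sequential Halving \cite{karnin}.

The closest later result we know is that of Saad, Blanchard and Verzelen \cite{SBV} on correlated bandits with fixed confidence. For distances in $[0,1]$, their bound is, up to a logarithmic factor,
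\begin{equation}\label{eq:SBV}
\sum_{i\ge2}\ \min_{j:\,\theta_j<\theta_i}\left\{\frac{\Var(a_i(J)-a_j(J))}{(\theta_i-\theta_j)^2}+\frac1{\theta_i-\theta_j}\right\}.
\end{equation}
They also study comparisons with convex combinations of arms, and prove lower bounds for i.i.d.\ reward vectors. On the dataset of Proposition \ref{prop:sep}, \eqref{eq:SBV} is $\Omega(n^2)$ while $\Hs(\ell)=O(\ell n^{3/2})$. We do not claim that $\Hs$ is always the smaller of the two, but Section \ref{sec:budget} shows how to obtain the better of both guarantees.

Low-rank predictions have been used to find the best row of a score matrix in language model evaluation \cite{zhou}, and recently as control variates \cite{tolochinsky,fisch}. The idea of such control variates is thus not ours. We know of no earlier identification bound that is stated through the spectrum of an arbitrary matrix and includes the cost of learning the predictor. The trade-off between deflation and sampling also underlies Hutch++ \cite{hutch}.

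We borrow several tools. Rows are fitted by the active regression of Chen and Price \cite{CP}, which was applied to distance matrices in \cite{IVWW}. That uniform row sampling captures most rows of a matrix is an insight of Cohen et al.\ \cite{cohen}. Our high-probability version uses the forward and reverse martingale argument of Aden-Ali et al.\ \cite{adenali}. The one-sided property of our score is in the spirit of Feige's inequality \cite{feige}. Our lower bounds adapt standard changes of measure \cite{KCG,CL} to finite matrices.

\section{Landmark Sequential Halving}

For $f\in\R^n$, write $\bar f=\E f(J)$ and $\|f\|^2=\E f(J)^2$. Distances to subspaces are taken in this norm. The algorithm has two subroutines.

The first is \textsc{Fit}$(a,U)$. Given a subspace $U\subseteq\R^n$, it reads at most $c_0\dim U$ entries of an arbitrary unknown vector $a$, where $c_0$ is an absolute constant. It returns $u\in U$ with $\E\|u-u^*\|^2\le0.1\,\dist(a,U)^2$, where $u^*$ is the projection of $a$ on $U$. This is \cite[Theorem 1.1]{CP} with $\varepsilon=0.1$. By Markov's inequality and Pythagoras,
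\begin{equation}\label{eq:fit}
\P\big(\|a-u\|^2\le2\,\dist(a,U)^2\big)\ge0.9 .
\end{equation}

The second is \textsc{Probe}$(a_i,u,a_p,t)$, which estimates $\theta_i$ from $2t$ entries of $a_i$. Here $u$ is a known prediction of $a_i$, and $a_p$ is a fully known row called the \emph{pivot}. Put $f=a_i-a_p$ and $\hat f=u-a_p$. Draw $J_1,\dots,J_t,J_1',\dots,J_t'$ independently and uniformly from $[n]$, and let $L=\max_{s\le t}|f(J_s')|$. With $[\cdot]_L$ denoting entrywise clipping to $[-L,L]$, return
\begin{equation}\label{eq:probe}
Y=\theta_p+\overline{[\hat f]_L}+\frac1t\sum_{s=1}^t\Big([f]_L(J_s)-[\hat f]_L(J_s)\Big).
\end{equation}
The level $L$ does not depend on $u$, which limits the harm a bad prediction can do. The score of an arm is the \emph{lower quartile} of several probes. All calls below use fresh randomness, and ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{Landmark Sequential Halving}\label{alg}
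\begin{algorithmic}[1]
\STATE \textbf{Input:} budget $T$, exponent $\ell\ge1$. If $T\ge n^2$, compute the medoid exactly.
\STATE $R\gets\lceil\log(4n^2/T)\rceil$, \ $B\gets \frac{T}{2(c_0+3)R}$, \ $K\gets8\lfloor \frac{B}{8n}\rfloor$, \ $q\gets72\lceil\ell+1\rceil$, \ $S_0\gets[n]$
\STATE If $K=0$ or $B<qn$, return an arbitrary point.
\FOR{$r=0$ \TO $R-1$}
\STATE Draw $K$ landmarks independently and uniformly from $S_r$, and read their rows in full.
\STATE Let $U_r$ be the span of these rows, and $\mathcal P_r$ the multiset of the $K/8$ draws with smallest $\theta$.
\STATE $t_r\gets\lfloor B/(q|S_r|)\rfloor$
\FOR{$i\in S_r$}
\STATE $u_i\gets\textsc{Fit}(a_i,U_r)$
\STATE Call \textsc{Probe}$(a_i,u_i,a_p,t_r)$ $q$ times, each time with a new uniform pivot $p\in\mathcal P_r$.
\STATE Let $\hat\theta_i^{(r)}$ be the $(q/4)$-th smallest result.
\ENDFOR
\STATE Keep in $S_{r+1}$ the $\lceil|S_r|/2\rceil$ arms of lowest score $\hat\theta_i^{(r)}$.
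\ENDFOR
\STATE Read the rows of $S_R$ in full and return the arm with smallest $\theta_i$.
\end{algorithmic}
\end{algorithm}

\begin{defn}\label{def}
For $i\ge2$ and a subspace $V\subseteq\R^n$, let
\[
\eta_i=\min_{L\ge1}\Big\{L+\E\big(|g_i(J)|-L\big)_+^2\Big\},\qquad h_i(V)=\eta_i+\dist(g_i,V)^2 .
\]
The hardness of the dataset at exponent $\ell\ge1$ is
\[
\Hs(\ell)=\min_{V}\Big\{\,n\dim V+\max_{i\ge2}\ i\cdot\big(n\wedge\ell\,h_{(i)}(V)\big)\Big\}.
\]
\end{defn}

None of these quantities is known to the algorithm. Taking $L=1$ and $L=\|g_i\|_\infty$ gives
\begin{equation}\label{eq:eta}
1\le\eta_i\le(1+v_i)\wedge\|g_i\|_\infty .
\end{equation}
It is also immediate that $n(n\wedge\ell)\le\Hs(\ell)\le n^2$, that $\Hs$ is nondecreasing, and that $\Hs(2\ell)\le2\Hs(\ell)$. Our main theorem is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C\ge4$ such that the following holds for every dataset, every $\ell\ge1$ and every $T<n^2$. Let $R=\lceil\log(4n^2/T)\rceil$. Algorithm \ref{alg} makes at most $T$ distance computations, and if
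\[
T\ \ge\ C\,R\,\Hs(\ell),
\]
it returns the medoid with probability at least $1-Re^{-\ell}$.
\end{theorem}

Whenever $T\ge4n$ we have $R\le\lceil\log n\rceil$, so $T\ge C\lceil\log n\rceil\Hs(\ell)$ suffices. The proof is in Appendix \ref{app:upper}.

\subsection{Lower bounds}

The next result applies to all randomized algorithms that adaptively query entries of the distance matrix. The choice of reference points is unrestricted.

\begin{theorem}\label{thm:lower}
Let $n\ge256$ be divisible by 4, let $\ell\ge2$, and let $w_2\ge\dots\ge w_n\ge1$. Consider an algorithm that makes at most $\frac1{288}\sum_{i\ge2}(n\wedge\ell w_i)$ queries. It fails with probability greater than $e^{-\ell}$ on some dataset of each of the following kinds, where the non-medoid points may be numbered in any order:
\begin{enumerate}
\item[(a)] $d$ is a metric, and $\|g_i\|_\infty\le64\sqrt{w_i}$ for all $i\ge2$;
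\item[(b)] the distance matrix, not necessarily a metric, has rank at most 2, and $\eta_i\le32w_i$ for all $i\ge2$.
\end{enumerate}
\end{theorem}

By (a), a bound that uses only the $\kappa_i$ or the $v_i$ cannot substantially improve on the pairwise rate $\sum_i(n\wedge\ell\kappa_i^2)$. By (b), the term $\eta_i$ is needed even when all residuals vanish. Part (a) also shows that the factor $R$ in Theorem \ref{thm:main} is necessary.

\begin{cor}\label{cor:minimax}
Let $n\ge256$ be divisible by 4, let $\ell\ge\ln\lceil\log n\rceil$, and let $2^{13}n\ell\le H\le n^2$. The least budget with which an algorithm can have error at most $e^{-\ell}$ on all datasets with $\Hs(\ell)\le H$ is
\[
\Theta\big(H\log(2n^2/H)\big).
\]
The constants are absolute, and the same holds if only metric datasets are considered.
\end{cor}

Both statements are proved in Appendix \ref{app:lower}.

\section{Comparison with Pairwise Bounds}

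Each choice of $V$ in Definition \ref{def} gives an explicit guarantee. We record three. Proofs omitted from this section are in Appendix \ref{app:compare}.

\begin{prop}\label{prop:bounds}
The following hold for every $\ell\ge1$.
\begin{enumerate}
\item[(a)] For every dataset,
\[
\Hs(\ell)\le2n\ell+2\max_{i\ge2}i\,(n\wedge\ell v_{(i)})\le2\ell(n+\sigma^2\tilde H_2).
\]
\item[(b)] For every dataset, if $\lambda_1,\dots,\lambda_{n-1}$ are the eigenvalues of the covariance matrix of $(g_i(J))_{i\ge2}$,
\[
\Hs(\ell)\le n+2\sum_k(n\wedge\ell\lambda_k)+2\sum_{i\ge2}(n\wedge\ell\eta_i).
\]
\item[(c)] Suppose $d$ is of negative type, that is, $d(x_i,x_j)=|\varphi_i-\varphi_j|^2$ for some vectors $\varphi_i$ in a Euclidean space. If all distances are at most $D$, then
\[
\Hs(\ell)\le5\ell D\sqrt{nH_2}.
\]
\end{enumerate}
\end{prop}

Part (a) also recovers the refined form \eqref{eq:BT}. Let $1\le\ell\le E\wedge\frac{T}{n\log n}$. Splitting the maximum at $i=T/(n\log n)$ gives $\Hs(\ell)\le4T/\log n$, so a budget of $8CT$ yields exponent $\ell$. Larger values of $E$ are covered in Section \ref{sec:budget}.

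In (b), the diagonal $(v_i)$ of the covariance matrix is a doubly stochastic image of $(\lambda_k)$. By concavity, $\sum_k(n\wedge\ell\lambda_k)\le\sum_i(n\wedge\ell v_i)$. The left side is at most $n$ times the rank, even when the right side is of order $n^2$.

Part (c) applies to $\ell_1$, $\ell_2$, squared $\ell_2$ and cosine distance \cite[Chapter 6]{DL}. It therefore covers every distance used in the experiments of \cite{BT}.

\subsection{A polynomial separation}

Let $n\ge257$ be odd and $\gamma=n^{-1/2}$. Choose signs $s_2,\dots,s_n$, half of them $+1$ and half $-1$. In $\R^n$ with the $\ell_1$ distance, take
\[
x_1=0,\qquad x_i=s_ie_1+\gamma e_i\quad(i\ge2).
\]
These are two tight clusters with the medoid between them.

\begin{prop}\label{prop:sep}
On this dataset $\Hs(\ell)\le15\ell n^{3/2}$, so Algorithm \ref{alg} has error at most $1/n$ with $O(n^{3/2}\log^2n)$ distance computations. In contrast, $\sigma^2\tilde H_2$ and \eqref{eq:SBV} are both $\Omega(n^2)$, and corrSH fails with probability at least $2^{-14}$ for every budget $T\le n^2$.
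\end{prop}

\subsection{Discussion on $\{\eta_i\}$}

No choice of $V$ reduces $\eta_i$, so it matters that this term is small. For a metric, \eqref{eq:eta} and the triangle inequality give $\eta_i\le d(x_1,x_i)/\Delta_i$. For every distance function,
\[
\eta_i\le1+\kappa_i\Big(4+\sqrt{2\ln(1+\kappa_i)}\Big),
\]
which is roughly the square root of the cost $\kappa_i^2$ in \eqref{eq:BT}. To see this for $\kappa_i>0$, take $L=1+y_0$ with $y_0=\kappa_i\sqrt{2\ln(1+\kappa_i)}$. The sub-Gaussian tail bound gives
\[
\E\big(|g_i(J)|-L\big)_+^2\le\int_0^\infty4y\,e^{-(y_0^2+y^2)/(2\kappa_i^2)}\,dy=\frac{4\kappa_i^2}{1+\kappa_i}\le4\kappa_i .
\]
If $\kappa_i=0$, then $\eta_i=1$ by \eqref{eq:eta}.

\subsection{Fixed Budget}\label{sec:budget}

A candidate can be evaluated exactly with $n$ queries. We can therefore run several algorithms and keep the best output, failing only if they all fail. This removes the need to choose $\ell$.

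\begin{cor}
Let $6n\lceil\log n\rceil\le T<n^2$. There is an algorithm whose only parameter is $T$, that makes at most $T$ queries, and whose error probability is at most that of corrSH with budget $T/4$. Its error probability is also at most $\lceil\log n\rceil e^{-\ell}$ for every $\ell\ge2$ such that
\[
T\ge8C\,\lceil\log\ell\rceil^2\,\lceil\log n\rceil\,\Hs(\ell).
\]
\end{cor}

\begin{proof}
Run corrSH with budget $T/4$. For $j=1,\dots,\lfloor\log n\rfloor$, run Algorithm \ref{alg} with budget $T/(4j^2)$ and exponent $2^j$. Evaluate all outputs exactly and return the best. The cost is at most $(\frac14+\frac{\pi^2}{24}+\frac13)T<T$.

Given $\ell$ as in the statement, let $j=\lceil\log\ell\rceil$. Since $n(n\wedge\ell)\le\Hs(\ell)<n^2/8$, we have $2^j\le2\ell\le n$, so run $j$ is performed. Its budget is at least $C\lceil\log n\rceil\Hs(2^j)$, and Theorem \ref{thm:main} applies.
\end{proof}

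When a bound on the distances is known, the algorithm of \cite{SBV} can be added to the list in the same way, stopped after a constant fraction of the budget.

\section{Summary}

Correlation among many arms can be learned within the budget and used to find the exact medoid. The resulting bound recovers the pairwise one, improves on it by a polynomial factor on some datasets, and is minimax optimal for its hardness measure.

Our results count distance computations only. The additional arithmetic is polynomial but can exceed $n^2$ operations, the constants are large, and we make no claim about wall clock time. Our lower bounds are worst-case over classes of datasets. A fast implementation and a characterization for each individual dataset remain open.

\begin{thebibliography}{99}\small
\bibitem{meddit} V. Bagaria, G. Kamath, V. Ntranos, M. Zhang, and D. Tse, ``Medoids in almost-linear time via multi-armed bandits,'' AISTATS, 2018.
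\bibitem{BT} T. Z. Baharav and D. Tse, ``Ultra fast medoid identification via correlated sequential halving,'' NeurIPS, 2019. arXiv:1906.04356.
\bibitem{indyk} P. Indyk, ``Sublinear time algorithms for metric space problems,'' STOC, 1999.
\bibitem{trimed} J. Newling and F. Fleuret, ``A sub-quadratic exact medoid algorithm,'' AISTATS, 2017.
\bibitem{karnin} Z. Karnin, T. Koren, and O. Somekh, ``Almost optimal exploration in multi-armed bandits,'' ICML, 2013.
\bibitem{SBV} E. M. Saad, G. Blanchard, and N. Verzelen, ``Covariance adaptive best arm identification,'' NeurIPS, 2023. arXiv:2306.02630.
\bibitem{zhou} J. P. Zhou et al., ``On speeding up language model evaluation,'' arXiv:2407.06172, 2024.
\bibitem{tolochinsky} E. Tolochinsky, Y. Tenzer, and Y. Romano, ``Valid best-model identification for LLM evaluation via low-rank factorization,'' arXiv:2605.10405, 2026.
\bibitem{fisch} A. Fisch et al., ``CollabEval: Statistically efficient collaborative model evaluation via matrix completion,'' arXiv:2607.05046, 2026.
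\bibitem{hutch} R. Meyer, C. Musco, C. Musco, and D. Woodruff, ``Hutch++: Optimal stochastic trace estimation,'' SOSA, 2021.
\bibitem{CP} X. Chen and E. Price, ``Active regression via linear-sample sparsification,'' COLT, 2019. arXiv:1711.10051.
\bibitem{IVWW} P. Indyk, A. Vakilian, T. Wagner, and D. Woodruff, ``Sample-optimal low-rank approximation of distance matrices,'' COLT, 2019.
\bibitem{cohen} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, ``Uniform sampling for matrix approximation,'' ITCS, 2015.
\bibitem{adenali} I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy, ``Optimal PAC bounds without uniform convergence,'' FOCS, 2023.
\bibitem{feige} U. Feige, ``On sums of independent random variables with unbounded variance and estimating the average degree in a graph,'' SIAM J. Comput., 2006.
\bibitem{KCG} E. Kaufmann, O. Capp\'e, and A. Garivier, ``On the complexity of best-arm identification in multi-armed bandit models,'' JMLR, 2016.
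\bibitem{CL} A. Carpentier and A. Locatelli, ``Tight (lower) bounds for the fixed budget best arm identification bandit problem,'' COLT, 2016.
\bibitem{DL} M. Deza and M. Laurent, \emph{Geometry of Cuts and Metrics}. Springer, 1997.
\bibitem{KS} V. Korolev and I. Shevtsova, ``An improvement of the Berry--Esseen inequality with applications to Poisson and mixed Poisson random sums,'' Scand. Actuar. J., 2012.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' JASA, 1963.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:upper}

We first show that landmarks explain most rows, then analyze one probe, and then one round.

\begin{lemma}\label{lem:far}
Let $h>0$, and let $b_1,\dots,b_s$ each lie within distance $\sqrt h$ of a subspace $W$ of dimension at most $k$. Then at most $2k$ of them are at distance greater than $2\sqrt h$ from the span of the other $s-1$.
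\end{lemma}

\begin{proof}
Suppose there are $N>k$ such vectors, and discard the rest. The $N$ vectors are linearly independent. Let $M$ be their Gram matrix. The entry $(M^{-1})_{jj}$ is the inverse squared distance from the $j$-th vector to the span of the other $N-1$. Hence $\mathrm{tr}\,M^{-1}\le N/(4h)$.

By the Eckart--Young theorem, the $N-k$ smallest eigenvalues of $M$ sum to at most $\sum_j\dist(b_j,W)^2\le Nh$. Their reciprocals sum to at most $N/(4h)$. Cauchy--Schwarz gives $(N-k)^2\le N^2/4$, so $N\le2k$.
\end{proof}

\begin{lemma}\label{lem:span}
Let $K$ be even and $h>0$. Let $b,b_1,\dots,b_K$ be i.i.d.\ from a finitely supported distribution on vectors within distance $\sqrt h$ of a subspace of dimension at most $k$. Put
\[
\phi_s=\P\big(\dist(b,\spn(b_1,\dots,b_s))^2>4h\ \big|\ b_1,\dots,b_s\big).
\]
Then $\P(\phi_K>1/10)\le e^{k-K/80}$.
\end{lemma}

\begin{proof}
Let $I_s$ be the indicator of $\dist(b_s,\spn(b_1,\dots,b_{s-1}))^2>4h$, and let $Z=\sum_{s=K/2+1}^KI_s$. Following \cite{adenali}, we expose the sample in both directions.

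Going backward, condition on the multiset $\{b_1,\dots,b_s\}$ and on $b_{s+1},\dots,b_K$. This determines $I_{s+1},\dots,I_K$, and $b_s$ is a uniform element of the multiset. By Lemma \ref{lem:far}, $I_s=1$ has conditional probability at most $2k/s$. Therefore
\[
\E\,2^Z\le\prod_{s=K/2+1}^K(1+2k/s)\le e^{2k}.
\]

Going forward, $\E[2^{-I_s}\mid b_1,\dots,b_{s-1}]=1-\phi_{s-1}/2$, so
\[
\E\Big[2^{-Z}\prod_{s=K/2+1}^K(1-\phi_{s-1}/2)^{-1}\Big]=1 .
\]
The sequence $\phi_s$ is nonincreasing. On the event $F=\{\phi_K>1/10\}$ the product is thus at least $e^{K/40}$, which gives $\E[2^{-Z}\mathbf 1_F]\le e^{-K/40}$. By Cauchy--Schwarz,
\[
\P(F)^2\le\E[2^Z]\,\E[2^{-Z}\mathbf 1_F]\le e^{2k-K/40}.\qedhere
\]
\end{proof}

The errors of a probe with $t$ samples are governed by the norm
\[
\psi(f)=\frac1t\,\E\max_{s\le t}|f(J_s)|.
\]

\begin{lemma}\label{lem:probe}
Fix $i$, $p$ and any $u\in\R^n$. Let $f=a_i-a_p$, and let $Y$ be given by \eqref{eq:probe}. Then
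\begin{enumerate}
\item[(i)] $\E|Y-\theta_i|\le\psi(f)+\|a_i-u\|/\sqrt t$;
\item[(ii)] $\P(Y\le\theta_i+y)\ge0.4-21\psi(f)/y$ for every $y>0$.
\end{enumerate}
\end{lemma}

The bound in (ii) does not involve $u$. This is what protects the medoid.

\begin{proof}
Let $z=[f]_L-[\hat f]_L$. Then $Y-\theta_i=\beta+X$, where
\[
\beta=\overline{[f]_L}-\bar f,\qquad X=\frac1t\sum_{s=1}^t\big(z(J_s)-\bar z\big).
\]
Let $\mu_s=\E\max_{j\le s}|f(J_j')|$, with an empty maximum equal to 0. For an independent uniform $J$, the increments
\[
\mu_{s+1}-\mu_s=\E\Big(|f(J)|-\max_{j\le s}|f(J_j')|\Big)_+
\]
are nonincreasing in $s$. Consequently
\begin{equation}\label{eq:bias}
\E|\beta|\le\E(|f(J)|-L)_+=\mu_{t+1}-\mu_t\le\mu_t/t=\psi(f),\qquad \E L/t=\psi(f).
\end{equation}
Clipping is 1-Lipschitz, so $\|z\|\le\|a_i-u\|$. Given $L$, the variable $X$ is an average of $t$ i.i.d.\ centered terms with some variance $\nu^2\le\|z\|^2$. Thus $\E|X|\le\|a_i-u\|/\sqrt t$, which proves (i).

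For (ii), we claim that $\P(X\le20L/t\mid L)\ge0.4$. If $\nu\sqrt t\le20L$, the standard deviation of $X$ is at most $20L/t$, and Cantelli's inequality gives probability at least $1/2$. Otherwise we use the Berry--Esseen theorem, which holds for i.i.d.\ terms with constant $1/2$ \cite{KS}. The terms are bounded by $4L$ in absolute value, so their third absolute moment is at most $4L\nu^2$, and
\[
\P(X\le0\mid L)\ge\frac12-\frac12\cdot\frac{4L\nu^2}{\nu^3\sqrt t}\ge0.4 .
\]
This proves the claim. By \eqref{eq:bias} and Markov's inequality, $\P(|\beta|+20L/t>y)\le21\psi(f)/y$, and (ii) follows.
\end{proof}

\begin{lemma}\label{lem:round}
Under the hypotheses of Theorem \ref{thm:main}, with $C$ large enough, fix $r<R$ and condition on any history for which $1\in S_r$. Then $\P(1\notin S_{r+1})\le e^{-\ell}$.
\end{lemma}

\begin{proof}
Write $m=|S_r|$, $t=t_r$ and $H=\Hs(\ell)$, and let $V$ attain the minimum in Definition \ref{def}.

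\emph{Parameters.} Since $H\le T<n^2$, we have $\ell<n$ and $H\ge n(\dim V+\ell)$. Put $C'=C/(2(c_0+3))$, so that $B\ge C'H$. As $q\le216\ell$, the algorithm does not stop at line 3 when $C$ is large. Moreover,
\begin{equation}\label{eq:params}
K\ge\frac{B}{2n}\ge\frac{C'}2(\dim V+\ell),\qquad m\ge\frac n{2^{R-1}}>\frac T{4n}\ge\frac{CH}{4n}\ge\frac{C\ell}4 .
\end{equation}

Let $h=320H/(m\ell)$. By \eqref{eq:params}, $\ell h<n$ once $C\ge1280$. Call an arm $i\ge2$ \emph{hard} if $h_i(V)>h$. All other arms, including the medoid, are \emph{easy}. If there are $N\ge1$ hard arms, then $h_{(N+1)}(V)>h$, so $H\ge(N+1)\ell h$. Hence fewer than $m/320$ arms are hard.

In particular some arm $i\ge2$ is easy, so $h\ge1$. Since $B/(qm)\ge C'h/(216\cdot320)$, a large enough $C$ gives $t\ge10^8h$.

For an easy arm $i\ge2$, let $L_i$ attain the minimum defining $\eta_i$. Then
\[
\max_{s\le t}|g_i(J_s)|\le L_i+\Big(\sum_{s\le t}(|g_i(J_s)|-L_i)_+^2\Big)^{1/2}.
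\]
Jensen's inequality gives $\psi(g_i)\le\eta_i/t+\sqrt{\eta_i/t}\le2\cdot10^{-4}$. By the triangle inequality through $a_1$,
\begin{equation}\label{eq:psi}
\psi(a_i-a_p)\le2\cdot10^{-4}(\Delta_i+\Delta_p)\qquad\text{for all easy }i,p,
\end{equation}
where $\Delta_1=0$.

Let $\Delta^*$ be the $\lceil m/4\rceil$-th smallest gap in $S_r$. It is positive because $m\ge5$ and the medoid is unique. At least $m/4$ arms of $S_r$ have gap at most $\Delta^*$, and at least $3m/4$ have gap at least $\Delta^*$. We will compare scores with the threshold $\tau=\theta_1+\Delta^*/2$.

\emph{The landmarks.} Consider the following events.
\begin{enumerate}
\item[(E1)] At least $K/8$ of the draws have gap at most $\Delta^*$.
\item[(E2)] At most $K/160$ of the draws are hard.
\item[(E3)] At most $m/10$ easy arms $i\in S_r\setminus\{1\}$ have $\dist(a_i,U_r)^2>4h\Delta_i^2$.
\end{enumerate}
By Hoeffding's inequality, (E1) and (E2) fail with probability at most $e^{-K/32}$ and $e^{-K/51200}$ respectively.

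For (E3), attach the vector $a_i/\Delta_i=g_i+a_1/\Delta_i$ to each easy arm $i\ne1$, and the zero vector to every other arm. All these vectors lie within $\sqrt h$ of $V+\spn(a_1)$. Those attached to landmarks lie in $U_r$. By Lemma \ref{lem:span}, (E3) fails with probability at most $e^{\dim V+1-K/80}$.

Now condition on landmarks that satisfy all three events. Every pivot has gap at most $\Delta^*$, and a uniform pivot is easy with probability at least $0.95$. The scores of different arms are conditionally independent.

\emph{The medoid scores low.} Condition also on $u_1$, whatever its value. With an easy pivot, Lemma \ref{lem:probe}(ii) and \eqref{eq:psi} give
\[
\P(Y\le\tau)\ge0.4-84\cdot10^{-4}\ge0.39 .
\]
So the $q$ probes are independently at most $\tau$, each with probability at least $0.95\cdot0.39>1/3$. By Hoeffding's inequality,
\[
\P\big(\hat\theta_1^{(r)}>\tau\big)\le e^{-2q(1/3-1/4)^2}=e^{-q/72}\le e^{-\ell-1}.
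\]

\emph{Most arms score high.} Let $S_r'$ consist of the easy arms $i\in S_r$ with $\Delta_i\ge\Delta^*$ and $\dist(a_i,U_r)^2\le4h\Delta_i^2$. Then
\[
|S_r'|\ge\Big(\frac34-\frac1{320}-\frac1{10}\Big)m\ge0.64m .
\]
Fix $i\in S_r'$. By \eqref{eq:fit}, with probability at least $0.9$ we have $\|a_i-u_i\|^2\le8h\Delta_i^2$. For such a $u_i$ and an easy pivot, Lemma \ref{lem:probe}(i) and \eqref{eq:psi} give $\E|Y-\theta_i|\le7\cdot10^{-4}\Delta_i$. Since $\theta_i-\tau\ge\Delta_i/2$, Markov's inequality gives $\P(Y\le\tau)\le0.01$.

Allowing for hard pivots, each probe is at most $\tau$ with probability at most $0.06$. The probability that $q/4$ or more probes are at most $\tau$ is then at most $e^{-2q(0.19)^2}\le0.01$. Altogether, $\P(\hat\theta_i^{(r)}>\tau)\ge0.9\cdot0.99$.

The expected number of arms of $S_r'$ scoring above $\tau$ is therefore at least $0.57m$. By Hoeffding's inequality, this number exceeds $m/2$ except with probability at most $e^{-2(0.07)^2m}\le e^{-m/110}$.

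\emph{Conclusion.} The medoid survives if it scores at most $\tau$ and more than $m/2$ arms score above $\tau$. Hence
\[
\P(1\notin S_{r+1})\le e^{-K/32}+e^{-K/51200}+e^{\dim V+1-K/80}+e^{-m/110}+e^{-\ell-1}.
\]
By \eqref{eq:params}, each of the first four terms is at most $e^{-\ell}/8$ when $C$ is a large enough absolute constant. The sum is then at most $e^{-\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In each round, the landmarks cost at most $Kn\le B$ queries, the fits at most $c_0K|S_r|\le c_0B$, and the probes at most $2qt_r|S_r|\le2B$. The $R$ rounds therefore cost at most $T/2$.

If the algorithm passes line 3, then $T\ge8n$. Hence $|S_R|=\lceil n/2^R\rceil\le T/(4n)+1\le T/(2n)$, and the last step also costs at most $T/2$.

The output is correct whenever $1\in S_R$. Lemma \ref{lem:round} and a union bound over the $R$ rounds complete the proof.
\end{proof}

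\section{Lower bounds}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:lower}}

Replacing $w_i$ by $w_i\wedge n$ leaves the budget unchanged and shrinks both classes, so assume $w_i\le n$. Put $n_i=(n\wedge\ell w_i)/24$. We may assume that the algorithm never reads an entry twice.

\begin{lemma}\label{lem:com}
Let $I\subseteq\{2,\dots,n\}$ be nonempty. Let $Q_1$ and $Q_i$, $i\in I$, be laws of matrices with independent rows, where $Q_i$ differs from $Q_1$ only in row $i$. Suppose that the correct answer under $Q_j$ is always $j$. Suppose also that, after any $s<n_i$ reads from row $i$ that are possible under $Q_1$, the conditional laws of the next entry read from that row have KL divergence at most $3/w_i$, from $Q_1$ to $Q_i$. Then an algorithm making at most $\frac14\sum_{i\in I}n_i$ queries has error greater than $e^{-\ell}$ under one of these laws.
\end{lemma}

\begin{proof}
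Suppose not, and let $N_i$ be the number of reads from row $i$. Some $i\in I$ has $\E_{Q_1}N_i\le n_i/4$. Let $F$ be the event that $N_i\le n_i$ and the output is 1. Then
\[
Q_1(F)\ge\tfrac34-e^{-2}>\tfrac12,\qquad Q_i(F)\le e^{-\ell}.
\]
Stop the algorithm if it attempts more than $n_i$ reads from row $i$. The stopped transcript, together with the random seed, determines $F$. By the chain rule, its laws under $Q_1$ and $Q_i$ have divergence at most $3n_i/w_i\le\ell/8$. By data processing, that divergence is at least
\[
Q_1(F)\ln\frac1{Q_i(F)}-\ln2\ge\frac\ell2-\ln2>\frac\ell8,
\]
a contradiction.
\end{proof}

It remains to construct such laws, supported on datasets of each kind.

\paragraph{Part (a).} Let $N=n/2$ and $I=\{2,\dots,N\}$. From a matrix $A\in[0,1]^{N\times N}$, define a symmetric distance between distinct points of $\{x_1,\dots,x_N,y_1,\dots,y_N\}$ by
\[
d(x_i,x_{i'})=1,\qquad d(y_j,y_{j'})=2,\qquad d(x_i,y_j)=1+A_{ij}/2 .
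\]
With zero diagonal this is a metric, since all other values lie in $[1,2]$. A distance query reveals at most one entry of $A$.

Let $k_i=\lceil N/(8\sqrt{w_i})\rceil$. Since $w_i\le n$ and $n\ge256$, we have $k_i\le N/(4\sqrt{w_i})$. Row 1 of $A$ is constantly $1/2$. Under $Q_1$, row $i\in I$ is a uniformly random 0/1 vector with exactly $N/2+k_i$ ones. Under $Q_i$, row $i$ has $N/2-k_i$ ones instead.

The distances from $x_i$ sum to $2N-1+\frac12\sum_jA_{ij}$, and those from any $y_j$ sum to at least $3N-2$. So under $Q_1$ the medoid is $x_1$, the point $x_i$ has gap $k_i/(2n)\ge1/(32\sqrt{w_i})$, and every $y_j$ has gap at least $1/3$. Under $Q_i$ the medoid is $x_i$, the point $x_1$ has gap $k_i/(2n)$, and all other gaps increase.

Number the $y_j$ as $N+1,\dots,n$, and under $Q_i$ exchange the numbers of $x_1$ and $x_i$. Any two rows of the distance matrix differ by at most 2 in each entry, so every dataset in the supports is of kind (a).

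After $s<n_i\le N/8$ reads from row $i$, at least $N/8$ ones and $N/8$ zeros remain under either law. The two conditional probabilities $\pi,\pi'$ of reading a one therefore lie in $[1/8,7/8]$. They differ by $2k_i/(N-s)\le4/(7\sqrt{w_i})$. The divergence is at most
\[
\frac{(\pi-\pi')^2}{\pi'(1-\pi')}\le\frac{16}{49w_i}\cdot\frac{64}7\le\frac3{w_i}.
\]
Finally, the $n_i$ are nonincreasing and $|I|\ge(n-1)/3$. Thus $\frac14\sum_{i\in I}n_i\ge\frac1{288}\sum_{i\ge2}(n\wedge\ell w_i)$, and Lemma \ref{lem:com} applies.

\paragraph{Part (b).} Here we specify the $n\times n$ distance matrix directly. Let $I=\{2,\dots,n\}$ and $k_i=\lceil n/(8w_i)\rceil$, so that $k_i\le\frac n4\wedge\frac{9n}{8w_i}$. Under $Q_1$, row 1 is constantly 1 and row $i$ is constantly $1+k_i/(2n)$. Under $Q_i$, we subtract 1 from a uniformly random set of $k_i$ entries of row $i$, whose mean becomes $1-k_i/(2n)$.

Each of these matrices has entries in $[0,2]$ and rank at most 2, and the medoid under $Q_j$ is $j$. After the same exchange of numbers as before, each point $j\ge2$ has gap at least $k_j/(2n)\ge1/(16w_j)$. So $\eta_j\le\|g_j\|_\infty\le32w_j$.

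After $s<n_i\le n/24$ reads from row $i$, the divergence for the next entry is
\[
-\ln\Big(1-\frac{k_i}{n-s}\Big)\le\frac{k_i}{n-s-k_i}\le\frac{2k_i}n\le\frac3{w_i}.
\]
Lemma \ref{lem:com} applies again. \qed

\subsection{Proof of Corollary \ref{cor:minimax}}

For the upper bound, run Algorithm \ref{alg} with exponent $2\ell$ and $T=6CH\log(2n^2/H)$. If $T\ge n^2$, the answer is exact. Otherwise $R\le3\log(2n^2/H)$ and $\Hs(2\ell)\le2H$. Theorem \ref{thm:main} then bounds the error by $\lceil\log n\rceil e^{-2\ell}\le e^{-\ell}$.

For the lower bound, note that $\ell\ge\ln8>2$. Put $H'=H/2^{13}$ and $w_i=H'/(\ell i)\ge1$. A dataset of kind (a) has
\[
h_i(\{0\})\le\|g_i\|_\infty+\|g_i\|_\infty^2\le2^{13}w_i ,
\]
and hence $\Hs(\ell)\le H$. Since $2\le H'/n\le n$,
\[
\sum_{i\ge2}(n\wedge\ell w_i)\ge\sum_{i=\lceil H'/n\rceil}^n\frac{H'}i\ge H'\ln\frac{n^2}{2H'}\ge H'\ln\frac{2n^2}H .
\]
Theorem \ref{thm:lower}(a) gives the claim. \qed

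\section{Proofs of the comparisons}\label{app:compare}

\begin{proof}[Proof of Proposition \ref{prop:bounds}]
(a) Let $V$ be the space of constant vectors. Then $\dist(g_i,V)^2=v_i$, and \eqref{eq:eta} gives $h_i(V)\le1+2v_i$. Now use $n\wedge\ell(1+2v)\le\ell+2(n\wedge\ell v)$ and $v_i\le\kappa_i^2$.

(b) Order the eigenvalues decreasingly, and let $k_0$ be the number that exceed $n/\ell$. Let $V$ be spanned by the constants and the top $k_0$ right singular vectors of the matrix with rows $g_i-1$. Then $\sum_i\dist(g_i,V)^2=\sum_{k>k_0}\lambda_k$. Nonnegative numbers satisfy $i\,y_{(i)}\le2(i-1)y_{(i)}\le2\sum_{j\ge2}y_j$. Therefore
\[
\Hs(\ell)\le n(k_0+1)+2\ell\sum_{k>k_0}\lambda_k+2\sum_{i\ge2}(n\wedge\ell\eta_i).
\]
The claim follows because $nk_0+\ell\sum_{k>k_0}\lambda_k=\sum_k(n\wedge\ell\lambda_k)$.

(c) Translate the $\varphi_j$ to have mean zero, and put $\Sigma=\frac1n\sum_j\varphi_j\varphi_j^\top$. Its trace is half the average distance, so its $k$-th largest eigenvalue is at most $D/(2k)$. Let $V$ be spanned by the constants and the vectors $j\mapsto\langle e,\varphi_j\rangle$, where $e$ ranges over the top $k-1$ eigenvectors of $\Sigma$ (all of them, if there are fewer). Since
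\[
a_i(j)-a_1(j)=|\varphi_i|^2-|\varphi_1|^2-2\langle\varphi_i-\varphi_1,\varphi_j\rangle ,
\]
we obtain
\[
\dist(g_i,V)^2\le\frac{4|\varphi_i-\varphi_1|^2}{\Delta_i^2}\cdot\frac D{2k}\le\frac{2D^2}{k\Delta_i^2}.
\]
Also $\eta_i\le D/\Delta_i$ by \eqref{eq:eta}. Both bounds are nonincreasing in $i$.

Let $G=D\sqrt{nH_2}$. Then $iD/\Delta_i\le G$ and $iD^2/\Delta_i^2\le G^2/n$ for every $i\ge2$, and $G\ge n$ because $\Delta_n\le D$. Choosing $k=\lceil G/n\rceil$ gives
\[
\Hs(\ell)\le nk+\frac{2\ell G^2}{nk}+\ell G\le5\ell G.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sep}]
For $i\ge2$,
\[
a_i(j)-a_1(j)=\begin{cases}\gamma-s_is_j,&j\notin\{1,i\},\\ 1+\gamma,&j=1,\\ -1-\gamma,&j=i.\end{cases}
\]
Hence $\Delta_i=((n-2)\gamma+1)/n\in[\gamma,2\gamma]$, so $H_2\le n^2$. All distances are at most 3, and Proposition \ref{prop:bounds}(c) gives $\Hs(\ell)\le15\ell n^{3/2}$. Theorem \ref{thm:main} with $\ell=2\ln n$ gives the stated budget.

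The display also shows that $a_i(J)-a_1(J)$ has variance $\Omega(1)$, so $\kappa_i^2\ge v_i=\Omega(n)$ for every $i\ge2$. The medoid is the only arm strictly better than $i$. Thus $\sigma^2\tilde H_2$ and \eqref{eq:SBV} are both $\Omega(n^2)$, and rescaling the distances to $[0,1]$ does not change this.

In round $r$, corrSH draws a fresh uniform subset $\mathcal J\subseteq[n]$ of size
\[
t=n\wedge\max\big\{1,\lfloor T/(|S_r|\lceil\log n\rceil)\rfloor\big\}.
\]
If $t<n$, it keeps the $\lceil|S_r|/2\rceil$ arms with smallest average distance to $\mathcal J$. For $T\le n^2$ and $r\in\{0,1\}$ we have $t\le n/4$, so $1\notin\mathcal J$ with probability at least $3/4$.

Given $1\notin\mathcal J$, the sum $Z=\sum_{j\in\mathcal J}s_j$ is symmetric, and $\E Z^2=t(n-1-t)/(n-2)\ge t/2$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement \cite[Theorem 4]{hoeffding}, so $\E Z^4\le3t^2$. The Paley--Zygmund inequality gives $\P(Z^2>t/4)\ge1/48$. Since $t/4\ge\gamma^2t^2$, the event
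\[
F_r=\{1\notin\mathcal J,\ Z>\gamma t\}
\]
has probability at least $\frac34\cdot\frac1{96}=2^{-7}$, whatever the past.

For all $j\ne1$ we have $a_i(j)-a_1(j)\le\gamma-s_is_j$. So on $F_r$, each of the $(n-1)/2$ points with $s_i=+1$ has a strictly smaller average distance to $\mathcal J$ than the medoid has. On $F_0$, either the medoid is eliminated, or $S_1$ consists of exactly these points and the medoid. In the second case, $F_1$ puts the medoid last and eliminates it. Thus corrSH fails with probability at least $2^{-14}$.
\end{proof}

\end{document}
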